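# A Tight I/O Lower Bound for Learning with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block minimization trains a model on data larger than memory by loading one block at a time and handing it to an in-memory solver. Its premise is that computation on a large resident part of the data can replace I/O. In this paper, we show that for general convex *Empirical Risk Minimization (ERM)* this saves at most a constant factor in the worst case. Let the design matrix $\Phi$ occupy $K$ blocks, and let $\kappa=\|\Phi\|^2D^2/\epsilon$, where $D$ bounds the norm of a solution and $\epsilon$ is the target error. For least squares with a group-separable regularizer given by its proximal map, every algorithm making polynomially many proximal calls needs $\Omega(K\sqrt\kappa)$ block loads, provided the block size exceeds a fixed polynomial in $\kappa$ and the logarithm of the data size. This holds even if the algorithm reads the features directly, re-encodes them arbitrarily, writes to disk for free, and has memory equal to 99% of the data size. Accelerated proximal gradient matches the bound with a few vectors and one block of memory. The bound extends to smooth black-box losses with an L1 or L2 regularizer.

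## 1 Introduction

Training sets are often larger than the available memory by only a modest factor, say ten. Training time is then dominated by transfers from disk, while computation on resident data is comparatively cheap. Yu et al. [20] proposed block minimization for linear SVM in this setting, and Chang and Roth [9] added a cache of informative samples. Yen, Lin and Lin [19] extended the approach to convex ERM, through a framework that does not depend on the form of the loss or the regularizer. Their rates contain problem-dependent constants. It is natural to ask whether a better framework, given a constant fraction of the data in memory, could weaken or remove this dependence on conditioning.

Existing lower bounds do not answer the question. Oracle bounds [16, 18], and the multi-round bounds for distributed learning in [5, 15], hide the data or restrict the operations applied to it. In ERM, however, loading a sample reveals it completely, a point also stressed in [14]. Streaming and communication bounds [6, 10, 12] allow arbitrary computation on the data. But $n$ bits of communication suffice to send $n$ bits of data, so this method cannot force more than about $n/S$ passes on a memory of $S$ bits. That is a constant in the setting above. Classical I/O bounds [2, 13] treat records as indivisible or fix the computation graph, and so exclude sketching and compression.

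In this paper, we prove a tight bound that allows both arbitrary processing of the data and a memory almost as large as the data. The data are explicit. Only the regularizer is a black box, and calls to it cost no I/O. We show that $\Omega(\sqrt\kappa)$ scans' worth of I/O is needed as long as a fixed fraction of the data does not fit. This number can be polynomial in $n$ when $n/S$ is 1.01. To our knowledge, no earlier bound for ERM on explicit, arbitrarily encoded data forces an unbounded number of scans in this regime.

The proof starts from the *memory-bound functions* of Abadi et al. [1] and Dwork, Goldberg and Naor [11], in which a hash function drives a walk through a large random table. Replaying an algorithm in order to compress the table is an idea from that literature [4, 11]. The main new step is to express many such walks as one convex program. Walks of length $T$ need only $\kappa=O(T^2)$, and each proximal call can be answered from few hash values. The thresholded chain used for this follows the style of [18].

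## 2 Problem Setup

We consider the regularized ERM problem

$$\min_{w\in\mathbb R^d}\ F(w)=\tfrac12\|\Phi w-y\|^2+\sum_{a=1}^g R_a(w_a),\tag{1}$$

where $\Phi\in\mathbb R^{N\times d}$, the groups $w_1,\dots,w_g$ partition the coordinates, and each $R_a$ is closed and convex. An *oracle call* $(a,z,\eta)$ returns $R_a(z)$ and $\mathbf{prox}_{\eta R_a}(z)$.

**Definition 1** (Limited-Memory Algorithm). *An $(S,B,Q)$-algorithm has a disk of $Q$ blocks of $B$ bits, a state of $S-B$ bits, and free random coins. The initial disk and state are arbitrary functions of $(\Phi,y)$. In each round, the algorithm:*

1. *loads one block;*
2. *computes arbitrarily on the block and the state, with unlimited scratch space, calling the oracle and overwriting disk blocks as it wishes;*
3. *either outputs $\hat w$, or chooses the next state and the next block.*

*It makes at most $Q$ oracle calls in total, each with $\|z\|\le Q$. Its cost is the number of loads.*

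The definition covers the methods of [9, 19, 20], run in finite precision with an iterative block solver. It also covers shuffling, indexing, sketching and precomputed preconditioners. Like [19], we regard the model as fitting in memory, so the output is produced in one round.

**Definition 2** (Conditioning). *Problem (1) has parameters $(M,D)$ if $\|\Phi\|^2\le M$ and some minimizer has norm at most $D$. For a target error $\epsilon$, we write $\kappa=MD^2/\epsilon$.*

Throughout, $n$ is the data size in bits and $K=n/B$.

## 3 Accelerated Scanning

The baseline is a known method that makes no use of spare memory.

**Theorem 1** (Accelerated Scanning [8, 17]). *Suppose each entry of $(\Phi,y)$ can be decoded from one of $\lceil K\rceil$ blocks, and $\kappa\ge1$. Suppose $M^{\pm1}$, $D^{\pm1}$, $K$ and $\|y\|$ are polynomially bounded in $U=(N+d)\kappa$. Then error $\epsilon$ can be reached with $O(K\sqrt\kappa)$ loads, a state of $O((N+d)\log U)$ bits, and polynomially many oracle calls.*

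To see this, run accelerated proximal gradient from $0$ with gradient errors $e_i$. Proposition 2 of [17] gives

$$F(w^t)-F_{opt}\le \frac{2M}{(t+1)^2}\Big(D+\frac2M\sum_{i\le t}i\|e_i\|\Big)^2 .$$

So $t=\lceil3\sqrt\kappa\rceil$ and $\|e_i\|\le MD/(2t^2)$ suffice, and the same proof keeps the iterates within $O(D)$ of the minimizer. Each gradient takes two scans. We store rounded accumulators and the last two rounded arguments of the proximal map, and count the rounding as gradient error.

## 4 Lower Bound under Limited Memory

Our main result is that Theorem 1 cannot be improved until almost all of the data fits in memory.

**Theorem 2** (I/O Lower Bound). *There are absolute constants $c,C,M>0$ with the following property. Let $\delta\in(0,1)$ and $\kappa\ge C\delta^{-8}$. Let $q\ge C(\kappa\log Q)^3$ be prime, let $g$ be a positive integer, and suppose*

$$n=gq^3\le Q,\qquad q^3\le B\le S\le(1-\delta)n .$$

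*Then there are $D,\epsilon$ with $MD^2/\epsilon=\kappa$, and a finite family of problems (1) with parameters $(M,D)$, such that:*

*(i) $y=0$, $\Phi$ is fixed except for the signs of $n$ entries, and $N,d\le4n/q$;*

*(ii) each $R_a$ is the indicator of a polyhedron in at most $4q^2$ variables;*

*(iii) for every $(S,B,Q)$-algorithm with at most $c\,\delta^5K\sqrt\kappa$ loads, some problem in the family has $\Pr[F(\hat w)-F_{opt}\le\epsilon]\le0.02$.*

For fixed $\delta$ and $Q$ a large enough polynomial in $n$, the optimal number of loads on this family is therefore $\Theta(K\sqrt\kappa)$. This holds for every memory size from $B+O(n\log n/q)$ up to $(1-\delta)n$. The budget $Q$ may also be as large as $\exp(B^{\Omega(1)})$.

### 4.1 Construction

Let $M\ge2$ be the constant fixed in Appendix A, and set

$$\beta=1/\lceil7/\delta\rceil,\quad\gamma=\beta^2/8,\quad A=64/\beta^2,\quad b=\lceil\log_2Q\rceil,\quad m=gb,$$

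$$T=\Big\lfloor\gamma\sqrt{\kappa/(5376M)}\Big\rfloor,\quad\theta=\frac1{10T},\quad h=6bT,\quad r=\frac{4h}\theta,\quad\epsilon=\frac{\gamma^2m}{768T},\quad D^2=\frac{\kappa\epsilon}M .$$

Then $7mT\le D^2\le28mT$. We call the groups *sites* and index them by $\mathbb Z_g$. The problem encodes $m$ walks of length $T$ on the sites, with $b$ walks starting at each site.

A *letter* is an element of $\{0,1\}^\ell$, where $\ell=\lceil(1-\beta)q\rceil$. A *word* is an index $i\in[m]$ followed by at most $T$ letters. Its length is its number of letters. The word $i$ of length zero is the *root* of walk $i$, and $vc$ denotes $v$ followed by the letter $c$. We fix three standard objects, whose existence is checked in Appendix A.

- **Code.** Vectors $E(c)\in\{\pm1\}^q$, one per letter, with $\langle E(c),E(c')\rangle\le(1-\gamma)q$ for $c\ne c'$.
- **Shifts.** Elements $s_1,\dots,s_\Delta\in\mathbb Z_g$, where $\Delta=O(bT/\beta^2)$, with $|\frac1\Delta\sum_e\chi(s_e)|\le\beta/(2\sqrt T)$ for every nontrivial character $\chi$.
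- **Tags.** Unit vectors $\tau_v\in\mathbb R^P$, one per word, where $P=O(r^2qT)$, with $|\langle\tau_v,\tau_{v'}\rangle|\le1/r$ for $v\ne v'$.

For $C$ large enough, the hypotheses of Theorem 2 give

$$T\ge4A,\quad\max\{b,\Delta,r,T+1,1/\theta\}\le q,\quad\Delta P\le q^2,\quad h/q\le\gamma\theta/2,\quad15Abh\le\beta q.\tag{2}$$

The most demanding of these is the third, since $\Delta P=O(b^3T^6q/\beta^2)=O(b^3\kappa^3q)$.

**The data.** Let $j$ range over the $q^2$ non-vertical lines of $\mathbb F_q^2$. A *column* is a pair $(a,j)$. For each column, draw a letter $X_{aj}$ and a vector $\sigma_{aj}\in\{\pm1\}^q$, independently and uniformly. Let $\phi_{aj}(c)\in\mathbb R^{q^2}$ have the entries $\sigma_{aj}\odot E(c)/\sqrt q$ on the points of line $j$, and zeros elsewhere. These are unit vectors. Two lines share at most one point, so

$$\langle\phi_{aj}(c),\phi_{aj}(c')\rangle\le1-\gamma\ \ (c\ne c'),\qquad|\langle\phi_{aj}(c),\phi_{aj'}(c')\rangle|\le1/q\ \ (j\ne j').\tag{3}$$

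Let $\Phi_a$ be the matrix with columns $\phi_{aj}(X_{aj})$.

The group $w_a$ consists of $\alpha_a,\xi_a\in\mathbb R^{q^2}$, *inboxes* $u_{ae}\in\mathbb R^P$ and *outboxes* $o_{ae}\in\mathbb R^P$, for $e\in[\Delta]$. The design matrix is defined by

$$\|\Phi w\|^2=\sum_a\|\Phi_a\alpha_a-\xi_a\|^2+\sum_{a,e}\|u_{a+s_e,e}-o_{ae}\|^2.\tag{4}$$

Together with (2), this gives property (i) and the group size in (ii).

**The walks.** Draw independent uniform pairs $(j_{it},e_{it})$, each a line and an element of $[\Delta]$, for $i\in[m]$ and $0\le t\le T$. Walk $i$ begins at its starting site $a_{i0}$ with its root $v_{i0}$, and follows

$$a_{i,t+1}=a_{it}+s_{e_{it}},\qquad v_{i,t+1}=v_{it}X_{a_{it}j_{it}} .$$

We call $v_{it}$ a *true word*. For $t<T$, we call $(i,t)$ a *move* at site $a_{it}$ that uses column $(a_{it},j_{it})$.

Let $H_0$ be an independent uniformly random map from words to pairs. Define $H(v_{it})=(j_{it},e_{it})$ on true words, and $H=H_0$ elsewhere.

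**The regularizer.** Let $\zeta_a(j,c)=\alpha_{aj}-\langle\phi_{aj}(c),\xi_a\rangle$. When $\alpha_{aj}=1$ and $\xi_a\approx\Phi_a\alpha_a$, this quantity is near zero only for the correct letter $c=X_{aj}$.

The function $R_a$ is the indicator of a polyhedron $\mathcal P_a$ with two kinds of constraints. The *public* constraints do not involve $H$. For all $j,c,v,e$ and all sets $V$ of at most $r$ words, they require

$$\|\alpha_a\|_1\le h,\qquad\zeta_a(j,c)\ge-\frac{\gamma\theta}2,\qquad\langle\tau_v,o_{ae}\rangle\ge-\frac\theta2,\qquad\sum_{v\in V}\langle\tau_v,u_{ae}\rangle\le2h.\tag{5}$$

The *hidden* constraints belong to the words $v$ of length less than $T$. With $(j,e)=H(v)$, they require

$$\langle\tau_{vc},o_{ae}\rangle\ge x-2\theta-\zeta_a(j,c)/\gamma\quad\text{for every letter }c.\tag{6}$$

Here $x$ ranges over the values $\langle\tau_v,u_{ae'}\rangle$ for $e'\in[\Delta]$, and also takes the value $1$ if $v$ is the root of a walk starting at $a$. Thus a word that arrives at a site must be sent on, extended by the letter that matches the data.

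### 4.2 Analysis

Call the random draw *regular* if $\|\Phi\|^2\le M$, every site has at most $h$ moves, and at most $2mT$ ordered pairs of moves use a common column, counting each move paired with itself. The family in Theorem 2 consists of the problems given by regular draws. The next three results are proved in the appendices.

**Theorem 3** (Convex Embedding). *The draw is regular with probability at least $0.98$. For a regular draw, some $w^\circ$ has $F(w^\circ)=0$ and $\|w^\circ\|^2\le7mT$. Moreover, if $F(w)\le\epsilon$, then for at least $m/2$ walks $i$, some inbox $u$ of $w$ has $\langle\tau_{v_{iT}},u\rangle\ge1/2$.*

To *open* a word means to query $H$ on all its prefixes, shortest first, ending with the word itself.

**Theorem 4** (Local Oracle). *There is a deterministic procedure that, given $\sigma$, $a$ and $z$, computes the projection of $z$ onto $\mathcal P_a$ by opening words. For a regular draw and $\|z\|\le Q$, it opens at most $18Q^2q^4$ words.*

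The projection determines the oracle's answer, so we replace each oracle call by a fresh run of this procedure. We also extend the last round: if the output satisfies (5), we open every word whose tag has inner product above $\theta$ with one of its inboxes. There are fewer than $r$ such words per inbox (Lemma 1). On a regular draw, the modified algorithm makes at most $18Q^3q^5+g\Delta rq\le Q^5$ queries to $H$.

Regard the roots as queried from the start. Let $p_i$ be the largest $t$ for which $v_{it}$ has been queried, and call $\sum_ip_i$ the *progress*. Divide the rounds into *epochs* of $k=\lceil\beta K\rceil$ rounds each.

**Theorem 5** (Progress per Epoch). *With probability at least $0.99$, either the draw is not regular, or each of the first $T$ epochs increases the progress by less than $Am$.*

*Proof of Theorem 2.* Suppose the algorithm makes at most $kT/(4A)$ loads. Since $T\ge4A$, it has at most $T/(2A)$ epochs. If it succeeds on a regular draw, Theorem 3 shows that its final progress is at least $mT/2$. Some epoch must then contribute at least $Am$.

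By Theorem 5, the success probability conditioned on regularity is at most $0.01/0.98<0.02$. So it is at most $0.02$ on some problem in the family. Finally,

$$kT/(4A)\ge\beta^3KT/256\ge c\,\delta^5K\sqrt\kappa.\qquad\square$$

### 4.3 Practical Issues

#### 4.3.1 Smooth Losses and Standard Regularizers

The formulation of [19] allows convex losses with vector arguments. We can therefore move the black box into a smooth loss.

**Corollary 1** (L1 and L2 Regularization). *For the problems of Theorem 2, let $L_a(z)=\frac M2\mathrm{dist}(z,\mathcal P_a)^2$, accessed through values, gradients and proximal maps. Define*

$$\tilde F(w)=R(w)+\tfrac12\|\Phi w\|^2+\sum_aL_a(w_a),\qquad R(w)=\frac{\epsilon\|w\|_1}{4\sqrt d\,D}\quad\text{or}\quad R(w)=\frac{\epsilon\|w\|^2}{4D^2}.$$

*Then the bound of Theorem 2 applies to finding $\hat w$ with $\tilde F(\hat w)\le\min_{\|w\|\le D}\tilde F(w)+\epsilon/4$, using at most $Q/2$ calls.*

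*Proof.* Each call is answered by one projection. Since $\tilde F(w^\circ)\le\epsilon/4$, a successful output has $\tilde F(\hat w)\le\epsilon/2$. Hence $\|\hat w\|\le2\sqrt d\,D\le Q$. Project its groups onto the sets $\mathcal P_a$, using $g\le Q/2$ further calls. The result $w'$ satisfies

$$F(w')\le\|\Phi\hat w\|^2+M\|\hat w-w'\|^2\le2\tilde F(\hat w)\le\epsilon.\qquad\square$$

#### 4.3.2 Constants in Linear Rates

With the L2 regularizer, $\tilde F$ is smooth and strongly convex, with condition number at most $4\kappa+1$. Any general guarantee of $K\,\mathrm{polylog}(MD^2/\epsilon)$ loads must therefore hide a factor of $\sqrt\kappa/\mathrm{polylog}\,\kappa$.

For example, take ten blocks, $g=10$, $S=0.99n$ and $Q=\mathrm{poly}(n)$. Theorem 2 then allows $\kappa$ of order $n^{1/9}/\log n$, and forces $\Omega(n^{1/18}/\sqrt{\log n})$ loads.

#### 4.3.3 Scope of the Bound

The bound concerns frameworks that treat the loss or the regularizer as a black box. It does not cover a fixed, fully known pair such as the Lasso. The condition on block size also matters: the walks use few columns, so these instances become easy if a load can be as small as one column. We have not optimized the exponents in that condition or the power of $\delta$, and we do not prove the extra factor $\log(1/\epsilon)$ expected under strong convexity.

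## 5 Appendix-A. Analysis of the Convex Program

### 5.1 Ingredients

For the code, choose sign vectors greedily at relative Hamming distance more than $\gamma/2$. The binary entropy of $\gamma/2$ is at most $2\sqrt{\gamma/2}=\beta/2$. The Gilbert–Varshamov argument thus gives at least $2^{(1-\beta/2)q}\ge2^\ell$ vectors.

Choose the shifts independently and uniformly, as in [3]. By Hoeffding's inequality, some nontrivial character has an average of modulus above $\lambda$ with probability at most $4g\exp(-\Delta\lambda^2/4)$. For $\lambda=\beta/(2\sqrt T)$, this is below one with $\Delta=O(bT/\beta^2)$.

There are $2^{O(qT)}$ words. Hoeffding's inequality and a union bound show that random vectors in $\{\pm P^{-1/2}\}^P$ serve as tags with positive probability, for $P=O(r^2qT)$.

**Lemma 1** (Few Active Words). *Suppose $w_a$ satisfies (5). Then, for each inbox $u$, fewer than $r$ words have $\langle\tau_v,u\rangle>\theta/2$. Also, (6) holds whenever $x\le\theta$.*

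*Proof.* Any $r$ such words would give a sum above $r\theta/2=2h$, contradicting (5). If $x\le\theta$, the right side of (6) is at most $-\theta/2$, and the left side is at least $-\theta/2$. $\square$

### 5.2 Proof of Theorem 3

**Regularity.** We use Theorem 3.1 of [7], transferred from Gaussians to signs by Jensen's inequality. It states that a $p\times p$ matrix with fixed entry magnitudes and independent uniform signs has expected norm $O(\rho+\rho_*\sqrt{\log p})$. Here $\rho$ is the largest Euclidean norm of a row or column, and $\rho_*$ is the largest magnitude.

For $\mathrm{diag}(\Phi_a)$, the signs are independent and uniform because of $\sigma$. We have $\rho=1$, $\rho_*=q^{-1/2}$ and $\log p\le b\le q$. Also, (4) gives $\|\Phi\|^2\le\max_a\|\Phi_a\|^2+2$. By Markov's inequality, there is an absolute constant $M$ with $\|\Phi\|^2\le M$ with probability at least $0.99$.

Fix a site. The numbers of moves that the different walks make there, divided by $T$, are independent and lie in $[0,1]$. By translation invariance their sum has mean $b$. By the Chernoff bound, the sum exceeds $6b$ with probability at most $2^{-6b}$. Since $g\le2^b$, every site has at most $h$ moves except with probability $2^{-5b}$.

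Condition on routes with this property. The lines remain independent and uniform, so the expected number of ordered pairs of distinct moves with a common column is at most $mTh/q^2$. This number exceeds $mT$ with probability at most $h/q^2$. The three failure probabilities sum to at most $0.02$.

**A point of zero loss.** Define $w^\circ$ as follows.

- Set $\alpha_{aj}=1$ if some move uses column $(a,j)$, and $\alpha_{aj}=0$ otherwise. Set $\xi_a=\Phi_a\alpha_a$.
- Let both $o_{ae}$ and $u_{a+s_e,e}$ be the sum of $\tau_{v_{i,t+1}}$ over the moves with $a_{it}=a$ and $e_{it}=e$.

Then (4) vanishes. Each box is a sum of at most $h$ distinct tags. Its inner product with $\tau_v$ is therefore within $h/r=\theta/4$ of $1$ if it contains $v$, and within $\theta/4$ of $0$ otherwise. By (2) and (3),

$$\Big|\zeta_a(j,c)-\alpha_{aj}\big(1-\langle\phi_{aj}(c),\phi_{aj}(X_{aj})\rangle\big)\Big|\le h/q\le\gamma\theta/2.\tag{7}$$

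These estimates give the first three constraints of (5). The last holds because the sum is at most $h+r\cdot h/r$.

By Lemma 1, it remains to check (6) when $x>\theta$. In that case $v=v_{it}$ for a move at site $a$, so $\alpha_{aj}=1$ and $x\le1+\theta/4$.

- If $c=X_{aj}$, the left side is at least $1-\theta/4$. By (7), the right side is at most $1-5\theta/4$.
- If $c\ne X_{aj}$, the left side is at least $-\theta/4$. By (3) and (7), $\zeta_a(j,c)/\gamma\ge1-\theta/2$, so the right side is at most $-5\theta/4$.

Thus $F(w^\circ)=0$. The vectors $\alpha_a$ contribute at most $mT$ to $\|w^\circ\|^2$. By near-orthogonality, the vectors $\xi_a$, the inboxes and the outboxes each contribute at most $2mT$.

**Approximate solutions.** Let $F(w)\le\epsilon$, so that $w$ satisfies (5) and (6). Put $x_{i0}=1$. For a move $(i,t)$, write $a=a_{it}$, $j=j_{it}$ and $e=e_{it}$, and define

$$x_{i,t+1}=\langle\tau_{v_{i,t+1}},u_{a+s_e,e}\rangle,$$

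$$f_{it}=|\langle\phi_{aj}(X_{aj}),\Phi_a\alpha_a-\xi_a\rangle|,\qquad f'_{it}=|\langle\tau_{v_{i,t+1}},u_{a+s_e,e}-o_{ae}\rangle|.$$

By (3) and $\|\alpha_a\|_1\le h$, we have $\zeta_a(j,X_{aj})\le f_{it}+\gamma\theta/2$. Apply (6) with $v=v_{it}$, $c=X_{aj}$ and $x=x_{it}$ to get

$$x_{i,t+1}\ge x_{it}-\tfrac52\theta-f_{it}/\gamma-f'_{it}.$$

Summing over $t$ gives $x_{iT}\ge3/4-Y_i$, where $Y_i=\sum_t(f_{it}/\gamma+f'_{it})$.

Now $\sum_{i,t}f_{it}$ is the inner product of the first residual vector in (4) with a signed sum of the columns used by the moves. By regularity and (3), that signed sum has squared norm at most $2mT+mTh/q\le3mT$. The corresponding signed sum of tags for $\sum_{i,t}f'_{it}$ has squared norm at most $mT(1+h/r)\le3mT$. The squared norms of the two residual vectors add up to at most $2\epsilon$. Hence

$$\sum_iY_i\le\frac{\sqrt{3mT}}\gamma\cdot2\sqrt\epsilon=\frac m8 .$$

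At least half of the walks therefore have $Y_i\le1/4$, and so $x_{iT}\ge1/2$. $\square$

### 5.3 Proof of Theorem 4

Open the $b$ roots that start at $a$. Begin with their constraints and the public constraints, and repeat the following.

1. Project $z$ onto the current polyhedron. If the polyhedron is empty, halt.
2. If a word not yet added has inner product above $\theta$ with an inbox of the projection, open the first such word and add its constraints. Otherwise return the projection.

There are finitely many words, so the procedure ends. By Lemma 1, the returned point lies in $\mathcal P_a$. It is the projection onto a superset of $\mathcal P_a$, so it is the projection onto $\mathcal P_a$.

Let $z_1,z_2,\dots$ be the successive projections. The polyhedra are nested, so for $s<t$,

$$\|z_t-z_s\|^2\le\|z-z_t\|^2-\|z-z_s\|^2.\tag{8}$$

For a regular draw, they all contain $w_a^\circ$, whose norm is at most $Q$. Thus $\|z-z_t\|^2\in[0,4Q^2]$.

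Divide this range into at most $16Q^2/\theta^2+1$ intervals of length $\theta^2/4$. By (8), all projections belonging to one interval lie within $\theta/2$ of the first of them. Every word added during that interval therefore has inner product above $\theta/2$ with an inbox of that first projection. By Lemma 1, there are at most $\Delta r$ such words. By (2), the total is at most

$$b+\Delta r(16Q^2/\theta^2+1)\le18Q^2q^4.\qquad\square$$

## 6 Appendix-B. Progress under Limited Memory

Fix $\sigma$, $H_0$ and the algorithm's coins. The modified algorithm is now deterministic and learns about the regularizer only through queries to $H$. The letters $X$ remain independent and uniform. Note that $k\le g$, since $B\ge q^3$.

### 6.1 Columns Available to an Epoch

A *snapshot* consists of:

- a state;
- an ordered list of $k$ block addresses, with their contents;
- a table of answers along one path of words from each root.

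The state and contents take $S+(k-1)B\le(1-\delta+\beta)n$ bits. The addresses take $kb\le\beta n$ bits. Each table entry needs one letter, one answer and a flag, so the table takes at most $3qm(T+1)\le\beta n$ bits. A snapshot can thus be written in $(1-\delta+3\beta)n$ bits.

A *script* is a list of at most $Am$ pairs, each consisting of a query number and an answer.

A snapshot and a script define a *replay*. Start the algorithm from the given state, loading the first listed block. A query whose number is in the script receives the scripted answer, which is then entered in the table. Any other query is answered from the table if possible, and otherwise by $H_0$. Writes update the listed blocks. Stop after $k$ rounds, after $Q^5$ queries, or on a request for an unlisted block.

A replay can be computed without knowing $X$. We say that it *hits* column $(a,j)$ if $X_{aj}$ is a letter of one of its queries.

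**Lemma 2** (Available Columns). *With probability at least $1-2^{1-\beta n}$ over $X$, every snapshot has a set $J$ of at most $(1-\beta)gq^2$ columns such that each of its replays hits fewer than $m/h$ columns outside $J$.*

*Proof.* Let $m'=\lceil m/h\rceil$ and start with $J=\emptyset$. While some replay hits at least $m'$ columns outside $J$, add exactly $m'$ of them to $J$, making all choices by a fixed rule. At termination, every replay hits at most $m'-1<m/h$ columns outside $J$.

Suppose that the final $J$ has more than $(1-\beta)gq^2$ columns for some snapshot. We encode $X$ by writing:

1. the snapshot;
2. for each greedy step, its script, and for each added column its index, a query number and the position of its letter in that query;
3. the letters of the columns outside $J$.

A script entry and a column record each take at most $7b$ bits. With one continuation flag per step, part 2 costs at most

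$$7b\,Am/m'+8b\le15Abh\le\beta q$$

bits per added column, and so at most $\beta n$ bits in all. Part 3 takes at most $\beta gq^2\ell\le\beta n$ bits. Since $\delta\ge7\beta$, the total is at most $(1-\delta+5\beta)n\le(1-2\beta)n$.

The decoder recovers $X$ by running the replays. So at most $2^{1+(1-2\beta)n}$ values of $X$ can be encoded this way, out of at least $2^{(1-\beta)n}$. $\square$

For a set $J$ of columns, call a site $a$ *sheltered* if $\Pr_{e,j}[(a+s_e,j)\notin J]<\beta/2$, where $e$ and $j$ are uniform.

**Lemma 3** (Expansion). *If $|J|\le(1-\beta)gq^2$, then at most $g/T$ sites are sheltered.*

*Proof.* Let $\psi(a)$ be the fraction of the columns at site $a$ that lie outside $J$. Its mean $\bar\psi$ is at least $\beta$. By Parseval's identity and the choice of shifts,

$$\sum_a\Big(\frac1\Delta\sum_e\psi(a+s_e)-\bar\psi\Big)^2\le\frac{\beta^2g}{4T}.$$

Each sheltered site contributes more than $\beta^2/4$ to the left side. $\square$

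### 6.2 Proof of Theorem 5

Fix $X$ for which Lemma 2 holds. Reveal each pair $(j_{it},e_{it})$ only when $v_{it}$ is first queried. Prefixes are queried first, so the pairs already revealed always determine whether the next query is a true word.

Condition on the history at the start of an epoch, and let $p_i$ be the current positions. The pairs with $t>p_i$ are still independent and uniform.

Fix a list of $k$ addresses. Together with the current state, the current disk and the revealed true words, it defines a snapshot. Let $J$ be the set from Lemma 2. This set does not depend on the unrevealed pairs. For $t\le T-2$, call $(i,t)$ *marked* if $a_{it}$ is sheltered or $(a_{i,t+1},j_{i,t+1})\notin J$.

**Large progress requires few marks.** Suppose the draw is regular, the epoch's loads are the fixed list or an initial part of it, and the epoch increases the progress by at least $Am$. Consider the moment when the increase equals $Am$, and let $p'_i$ be the positions then.

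Up to that moment the epoch is a replay, whose script gives the answers at the $Am$ newly queried true words. This replay hits the column of every move $(i,t)$ with $p_i\le t<p'_i$. Define

$$I=\{(i,t):p_i<t\le p'_i-2\},\qquad|I|\ge(A-2)m .$$

By Lemma 3 and regularity, at most $hg/T=6m$ moves occur at sheltered sites. By Lemma 2, fewer than $m/h$ columns outside $J$ are hit, and each is used by at most $h$ moves. So fewer than $7m$ elements of $I$ are marked.

**Few marks are unlikely.** Now fix any vector $(p'_i)$ with $p_i\le p'_i\le T$ and $\sum_i(p'_i-p_i)=Am$. We do not condition on regularity here.

Go through $I$ one walk at a time, in increasing order of $t$, revealing $e_{it}$ and $j_{i,t+1}$ at $(i,t)$. The site $a_{it}$ is already determined at that point, and both new variables are uniform. Each element is therefore marked with conditional probability at least $\beta/2$.

The number of marks thus dominates a binomial variable with mean

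$$\mu=(A-2)m\beta/2\ge31m/\beta\ge14m .$$

By the Chernoff bound, it is below $7m$ with probability at most $\exp(-\mu/8)\le\exp(-3m/\beta)$.

**Union bound.** Since $1/\beta\ge7$, the number of vectors $(p'_i)$ is at most

$$\binom{(A+1)m}{m}\le\big(3(A+1)\big)^m\le\exp(2m/\beta).$$

There are at most $Q^k\le2^m$ address lists, and we consider $T\le2^m$ epochs. Adding the failure probability of Lemma 2, the event excluded in Theorem 5 has probability at most

$$4^m\exp(-7m)+2^{1-\beta n}<0.01.\qquad\square$$
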